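\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{d_{\mathsf E}}
\newcommand{\E}{\mathbf E}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Approximate Trace Reconstruction of All Strings with Few Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate trace reconstruction asks for a string within edit distance $\eps n$ of an unknown $n$-bit string, given independent outputs of a deletion channel. Davies, R\'acz, Rashtchian, and Schiffer achieved this with $O(\log(n)/\eps^2)$ traces when every $1$-run has length $\Omega(\log(n)/\eps)$ and the lengths of the $0$-runs avoid a prescribed interval. We show that a bound on the \emph{number} of runs is enough. For every constant deletion probability, any string with $k\le \eps n/\mathrm{polylog}(1/\eps)$ runs can be approximated from $\lceil \mathrm{polylog}(1/\eps)\cdot k/(\eps^2n)\rceil$ traces. This is never more than $\lceil 1/\eps\rceil$, and we prove that it is optimal up to the $\mathrm{polylog}(1/\eps)$ factor. For strings with long $1$-runs, we remove the condition on the $0$-runs and reduce the number of traces to $O(1/\eps)$, for every $\eps$. The main tool is an inequality that bounds the edit distance between two strings by their numbers of runs and the Bhattacharyya distance between their trace distributions. Our estimators maximize likelihood, and the improvement is in the number of traces rather than in running time.
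\end{abstract}

\section{Introduction}

A \emph{trace} of a binary string $X$ is the subsequence that remains when each bit is deleted independently with probability $q$. Trace reconstruction is the task of recovering $X$ from independent traces~\cite{BKKM}. In \emph{$\eps n$-approximate reconstruction}, studied by Davies, R\'acz, Rashtchian, and Schiffer~\cite{DRRS}, any output within edit distance $\eps n$ of $X\in\{0,1\}^n$ is accepted.

Which strings can be approximated from very few traces? The first main theorem of~\cite{DRRS} shows that $O(\log(n)/\eps^2)$ traces suffice under two hypotheses: all $1$-runs have length at least $C'\log(n)/\eps$, and no $0$-run has length between $C'\log n$ and $3C'\log n$. The hypotheses ensure that the same long $0$-runs are visible in every trace, so that the traces can be aligned and averaged. The authors note that one would like to leave the $0$-runs unrestricted, and they do so when the $1$-runs are longer by a further factor of $1/\eps$.

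We show that no hypothesis on individual runs is needed. It suffices that the \emph{average} run length exceed $1/\eps$ by a factor polylogarithmic in $1/\eps$. Short runs of both symbols may occur in any pattern, and many of them may disappear from each trace. The number of traces is then bounded independently of $n$, and we determine it up to a factor polylogarithmic in $1/\eps$.

\subsection{Related work}

For exact reconstruction of arbitrary strings, Burudgunte, Valiant, and Wang recently proved that quasipolynomially many traces suffice~\cite{BVW}. Later preprints give an upper bound of $\exp((\log n)^{3+o(1)})$ and a lower bound of $n^{\Omega(\log\log n)}$~\cite{OAIu,OAIl}. Uniformly random strings can be approximated from a constant number of traces~\cite{CP}; see also~\cite{CDK,CDLSS1}. These average-case results do not apply to a given string with few runs. Chen, De, Lee, Servedio, and Sinha study approximation from one trace~\cite{CDLSS2}. For approximating worst-case strings with long runs from few traces, the best earlier bounds that we know are those of~\cite{DRRS}.

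Hellinger distance is a standard tool in trace reconstruction~\cite{HL}. Cheng, Grigorescu, Li, Sudan, and Zhu showed that maximum likelihood is optimal for exact reconstruction up to a factor $O(n)$~\cite{CGLSZ}. Our passage from a two-string inequality to an estimator is the classical penalized likelihood argument, in the style of Barron and Cover~\cite{BC}.

\paragraph{Comparison to exact reconstruction of separated strings.}
Krishnamurthy, Mazumdar, McGregor, and Pal reconstruct a string with $k$ runs from $\mathrm{poly}(n)$ traces if its $0$-runs have length $\Omega(k\log n)$~\cite{KMMP}. Aamand, Liu, and Narayanan use $O(n\log n)$ traces if the ones are $\Omega(\log^8n)$ apart and $q$ is a small constant~\cite{ALN}. We borrow two devices from~\cite{KMMP}: recursive clustering, and a length filter that discards a trace of a cluster when it is too short. We apply them with no separation hypothesis and with $k$ as large as linear in $n$. This requires the further ideas described in Section~\ref{sec:overview}.

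\subsection{Our results}

Fix $q\in(0,1)$ and put $p=1-q$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. A \emph{run} is a maximal constant substring. The estimators know $n$ and $p$. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\caption{Numbers of traces for $\eps n$-approximate reconstruction.}\label{tab}
\begin{tabular}{lcl}
\toprule
Strings & Traces & Reference\\
\midrule
$1$-runs of length $\ge C'\log(n)/\eps$, gap condition on $0$-runs & $O(\log(n)/\eps^2)$ & \cite[Theorem 1]{DRRS}\\
$1$-runs of length $\ge C'\log(n)/\eps$, arbitrary $0$-runs & $O(1/\eps)$ & Theorem~\ref{thm:long}\\
Any string with $k\le\eps n/\mathrm{polylog}(1/\eps)$ runs & $\lceil\mathrm{polylog}(1/\eps)\,k/(\eps^2n)\rceil$ & Corollary~\ref{cor:main}\\
\midrule
Strings with at most $k$ runs, where $C\le k\le\eps n$ and $\eps\le c$ & $\Omega(k/(\eps^2n))$ & Theorem~\ref{thm:lower}\\
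\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Estimators for approximate reconstruction}

Our main theorem applies to every string, and its estimator needs no information about the runs.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is an estimator $\wh X$ with the following property. If $X\in\{0,1\}^n$ has $k$ runs and $T\ge1$ traces are given, then with probability at least $1-1/n$,
\[
\de(X,\wh X)\le C\ln^C(en/k)\,\Big(k+\sqrt{nk/T}\Big).
\]
\end{restatable}

\begin{cor}\label{cor:main}
Let $\eps\in(0,1)$ and $\Lambda=C\ln^C(e/\eps)$, with $C$ large enough. Every string with at most $k\le\eps n/\Lambda$ runs can be $\eps n$-approximately reconstructed, with probability at least $1-1/n$, from $\lceil\Lambda k/(\eps^2n)\rceil\le\lceil1/\eps\rceil$ traces.
\end{cor}

When the $1$-runs are long, a simpler argument loses only one logarithm.

\begin{restatable}{theorem}{longthm}\label{thm:long}
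Let $\eps\in(0,1)$ and $C\ln(e/\eps)/\eps\le L\le n$. Every $n$-bit string whose $1$-runs all have length at least $L$ can be $\eps n$-approximately reconstructed, with probability at least $1-1/n$, from $\lceil C\ln(L)/(\eps^2L)\rceil$ traces.
\end{restatable}

Taking $L=C'\log(n)/\eps$ gives Theorem~1 of~\cite{DRRS} without its gap condition and with $O(1/\eps)$ traces. Theorem~2 of~\cite{DRRS} also allows $\eps C'\log n$ flipped bits per run, and again uses $O(\log(n)/\eps^2)$ traces. Whenever this permits a flip at all, the resulting string has $O(\eps^2n)$ runs. For small $\eps$, Corollary~\ref{cor:main} then needs only $\mathrm{polylog}(1/\eps)$ traces.

The algorithms of~\cite{DRRS} run in polynomial time, whereas our estimators search over candidate strings and are not claimed to be efficient. We also do not improve their single-trace theorem for strings made of dense intervals.

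\subsubsection*{A matching lower bound}

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $L\le n/24$ be an integer and let $1/L\le\eps\le c$. Any estimator that $\eps n$-approximately reconstructs, with probability at least $1/2$, every $n$-bit string whose runs all have length at least $L$ needs $c/(\eps^2L)$ traces.
\end{restatable}

So Theorem~\ref{thm:long} is tight up to the factor $\ln L$. Taking $L=\lceil n/k\rceil$ shows that Corollary~\ref{cor:main} is tight up to a factor $O(\Lambda)$ for $k\ge C$ and $\eps\le c$.

\subsection{Technical overview}\label{sec:overview}

Aligning and averaging is delicate in our generality. Suppose that a periodic stretch follows a very long run. If the first few periods vanish from a trace, the trace can be misaligned by whole periods without looking atypical (an example of this kind appears in~\cite{ALN}). An average over traces is then off by a fraction of a period, which can be expensive in edit distance.

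We instead compare two fixed strings. Let $\mu_X$ be the distribution of a trace of $X$, and let $h(X,Y)=-\ln\sum_w\sqrt{\mu_X(w)\mu_Y(w)}$. Theorem~\ref{thm:main} follows quickly from the next inequality.

\begin{restatable}{theorem}{septhm}\label{thm:sep}
If $X,Y\in\{0,1\}^n$ each have at most $k\le n$ runs, then
\[
\de(X,Y)\le C\ln^C(en/k)\,\Big(k+\sqrt{n\,h(X,Y)}\Big).
\]
\end{restatable}

The proof is an induction on length. Positions in a trace of a length-$\sigma$ string fluctuate by about $\sqrt\sigma$. If the strings have nearly $\sqrt\sigma$ runs or more, we cut them in two and charge the fluctuation to the runs. Otherwise the run boundaries form clusters of very small total length, and we compare the clusters recursively, each up to a shift. The drop in length cancels the losses at each level, so they do not compound.

It remains to show that neighboring clusters need nearly the same shift. For this we give each cluster a \emph{marker}, a point that can be located accurately in a noticeable fraction of the traces. We find it by nested length filters, always descending into the smallest subcluster, which keeps the depth doubly logarithmic. The filter thresholds are chosen so that passing depends on only polylogarithmically many deletions. Conditioning on the filters therefore barely biases the distance between two markers.

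\paragraph{Lower bound.} We hide one bit in each pair of consecutive runs by lengthening one of the two by $\Theta(\eps L)$. A good approximation determines a constant fraction of the hidden information, while a trace carries only $O(\eps^2L)$ information per hidden bit.

\subsection{Preliminaries}

Edit distance $\de$ counts insertions, deletions, and substitutions. It is subadditive under concatenation, and removing a common prefix or suffix does not change it. For discrete distributions $P,Q$, write
\[
B(P,Q)=\sum_w\sqrt{P(w)Q(w)},\qquad H=1-B,\qquad h=-\ln B\ge H.
\]
We use the following standard facts; see Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:facts}
Let $E$ be an event and $f$ a real function.
\begin{enumerate}
\item[(a)] $B$ is multiplicative over products. It does not decrease when the same (possibly random) map is applied to both distributions.
\item[(b)] Changing $P$ and $Q$ by at most $\delta$ in total variation changes $B$ by at most $3\sqrt\delta$.
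\item[(c)] $B(P,Q)\le\sqrt{1-P(E)}+\sqrt{Q(E)}$.
\item[(d)] $H(P,Q)\ge\sqrt{P(E)Q(E)}\;H\big(P(\cdot\mid E),Q(\cdot\mid E)\big)$.
\item[(e)] $|\E_Pf-\E_Qf|\le\sqrt{2H(P,Q)}\,\big(\sqrt{\E_Pf^2}+\sqrt{\E_Qf^2}\big)$.
\end{enumerate}
\end{lemma}

A \emph{word} is a finite binary string. A \emph{change} of $U$ is an index $x$ with $U(x)\ne U(x+1)$. For a pair of words $(U,V)$ we write $\sigma=|U|+|V|$ for its total length, $r$ for the total number of changes in the two words, and $h=h(U,V)$. \emph{Cutting} the pair means splitting both words into equally many consecutive pieces and pairing the pieces in order. The edit distance is at most the sum of those of the pieces, and the pieces have at most $r$ changes altogether.

\begin{lemma}\label{lem:cut}
Let $(U,V)$ be a pair of words.
\begin{enumerate}
\item[(a)] For every split $U=U_1U_2$ there is a split $V=V_1V_2$ with $h(U_1,V_1)+h(U_2,V_2)\le h+\ln(|V|+1)$.
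\item[(b)] If $\sigma\ge10$, the pair can be cut in two so that $\sigma_1,\sigma_2\in[\sigma/5,4\sigma/5]$ and $h_1+h_2\le h+\ln\sigma$. For any $\lambda\ge\ln\sigma$ we then have
\begin{equation}\label{eq:halve}
\sqrt{\sigma_1}(\lambda+h_1)+\sqrt{\sigma_2}(\lambda+h_2)\le\sqrt\sigma(\lambda+h)+\sqrt\sigma\,(2\lambda-h/10).
\end{equation}
\item[(c)] If $10\le N\le5\sigma$, the pair can be cut into at most $5\sigma/N$ pairs, each of total length at most $N$, with $\sum_ih_i\le h+C(\sigma/N)\ln N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mu_U(w)=\sum_{w=w_1w_2}\mu_{U_1}(w_1)\mu_{U_2}(w_2)$. For each fixed split of $w$, we also have $\mu_V(w)\le\sum_{V=V_1V_2}\mu_{V_1}(w_1)\mu_{V_2}(w_2)$. Subadditivity of the square root gives
\[
e^{-h}\le\sum_{V=V_1V_2}e^{-h(U_1,V_1)-h(U_2,V_2)},
\]
and the sum has $|V|+1$ terms.

(b) Split the longer word in the middle and use (a). The left side of \eqref{eq:halve} is at most $0.9\sqrt\sigma(3\lambda+h)$.

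(c) Apply (b) until no pair is longer than $N$. Every final pair has total length at least $N/5$. When a pair of total length $\sigma'$ is cut, charge $\ln(\sigma')/\sigma'$ to each of its symbols. The values of $\sigma'$ seen by one symbol exceed $N$ and decrease geometrically, so its total charge is at most $C\ln(N)/N$.
\end{proof}

\section{Warm-up: Long $1$-runs with no gap condition}

We start with the case in which one round of clustering isolates every $0$-run.

\longthm*

\subsubsection*{Algorithm}
\begin{enumerate}
\item[{\bf Set-up:}] $X$ lies in the set $\mathcal C_L$ of $n$-bit strings whose $1$-runs all have length at least $L$.
\item Draw $T=\lceil C\ln(L)/(\eps^2L)\rceil$ traces $\wt X_1,\dots,\wt X_T$.
\item Output a string $Y\in\mathcal C_L$ that maximizes $\prod_j\mu_Y(\wt X_j)$.
\end{enumerate}

To compare two candidates, we cut them into pieces of length at most $cL^2/\ln L$. Within a piece, the position of a surviving $0$ reveals its run. The $0$-runs of length $O(\ln L)$ can be ignored, and the others survive, so the comparison reduces to one between independent binomials. No gap is needed, because the division into short and long runs is made in the two candidates rather than in the traces. The full proof is in Appendix~\ref{app:long}.

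\section{Approximating all strings with few runs}

\subsection{Penalized maximum likelihood}

\mainthm*

\subsubsection*{Algorithm}
\begin{enumerate}
\item[{\bf Set-up:}] $X\in\{0,1\}^n$ is arbitrary. For $Y\in\{0,1\}^n$ with $j$ runs, let $\pen(Y)=3j\ln(en/j)$.
\item Draw traces $\wt X_1,\dots,\wt X_T$.
\item Output a string $\wh X$ that maximizes $\sum_{i=1}^T\ln\mu_Y(\wt X_i)-4\pen(Y)$ over $Y\in\{0,1\}^n$.
\end{enumerate}

\subsubsection*{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:sep}]
At most $2(en/j)^j$ strings have $j$ runs, so $\sum_Ye^{-\pen(Y)}\le\sum_{j\ge1}2e^{-2j}\le1$. By Markov's inequality for the square root of the likelihood ratio, a fixed $Y$ scores at least as well as $X$ with probability at most
\[
\exp\big(-T\,h(X,Y)-2\pen(Y)+2\pen(X)\big).
\]
A union bound shows that, with probability at least $1-1/n$,
\[
T\,h(X,\wh X)+\pen(\wh X)\le2\pen(X)+\ln n\le3\pen(X).
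\]
Then $\wh X$ has at most $3k\ln(en/k)$ runs, and $h(X,\wh X)\le9k\ln(en/k)/T$. Apply Theorem~\ref{thm:sep} with the larger of the two numbers of runs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $X$ have $xn$ runs, so that $x\le\eps/\Lambda$ and $x/T\le\eps^2/\Lambda$. Let $C_0$ be the constant of Theorem~\ref{thm:main}. The error divided by $n$ is at most $C_0\ln^{C_0}(e/x)(x+\sqrt{x/T})$. If $x\ge\eps^4$, this is at most $2C_0(4\ln(e/\eps))^{C_0}\eps/\sqrt\Lambda$. If $x<\eps^4$, it is $O(x^{1/3})=O(\eps\Lambda^{-1/12})$. Both bounds are at most $\eps$ when the constant in $\Lambda$ is large.
\end{proof}

The rest of this section proves Theorem~\ref{thm:sep}. Fix an integer $N\ge N_0$, where $N_0$ is large enough in terms of $p$, and set
\[
\lambda=\lceil\ln N\rceil,\qquad D=\lceil4\ln\lambda\rceil,\qquad\kappa=p^{2D},\qquad K=\lambda^{10}/\kappa^2.
\]
Thus $\lambda^{10}\le K\le\lambda^C$. A quantity is \emph{negligible} if it is at most $e^{-c\lambda^2}$. Square roots of negligible quantities, and sums of $N^{O(1)}$ of them, are negligible. An event holds \emph{almost always} if it fails with negligible probability. To each scale $\sigma\in[\lambda^2,N]$ we attach the lengths
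\[
\nu=\lceil\lambda\sqrt\sigma\rceil,\qquad\rho=\lambda^5\nu\le2\lambda^6\sqrt\sigma.
\]

\subsection{Filtering by width}

A \emph{padded string} is a map $U:\mathbb Z\to\{0,1\}$ with finitely many changes. Its \emph{tails} are its values near $-\infty$ and $+\infty$, and its \emph{shape} is its class under the translations $\tau_sU(x)=U(x-s)$. If $U$ is not constant, let $\alpha(U)$ and $\omega(U)$ be its first and last changes, and let $w(U)=\omega(U)-\alpha(U)$ be its \emph{width}. Constant strings have width $0$. The edit distance between padded strings with the same tails is that between their restrictions to any interval outside which they agree.

A \emph{mask} keeps each integer independently with probability $p$. Let $S(0)=0$, and let $S(y)-S(x)$ count the survivors in $(x,y]$. The trace $\wt U$ is the padded string with $\wt U(S(x))=U(x)$ for every survivor $x$. By Hoeffding's inequality, on any fixed interval of length at most $3\sigma$, almost always
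\begin{equation}\label{eq:typ}
|S(y)-S(x)-p(y-x)|\le p\nu\quad\text{for all $x,y$ in the interval.}
\end{equation}

The \emph{size} of a pair of padded strings is $\sigma=\max\{w(U),w(V),\lambda^2\}$. We only consider sizes up to $N$, and $r$ again counts the changes of both strings. The pair is \emph{balanced} if both strings are nonconstant, their tails agree, and $|w(U)-w(V)|\le3\nu$.

Suppose $\wt U$ is not constant. Let $u$ be the first survivor at which $U$ differs from its left tail, and let $v$ be the last survivor at which $U$ differs from its right tail. Then
\begin{equation}\label{eq:ends}
\alpha(\wt U)=S(u-1),\qquad\omega(\wt U)=S(v),\qquad u-1\ge\alpha(U),\qquad v\le\omega(U).
\end{equation}
Both inequalities are equalities if the two \emph{end positions} $\alpha(U)+1$ and $\omega(U)$ survive.

The \emph{left keys} of $U$ are the first $\lambda^2$ positions at which it differs from its left tail, or all such positions if there are fewer. \emph{Right keys} are defined symmetrically. All keys lie in the interval
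\[
J(U)=(\alpha(U)-\lambda^2,\ \omega(U)+\lambda^2].
\]
Almost always, either $\wt U$ is constant, or $u$ is a left key, $v$ is a right key, and
\begin{equation}\label{eq:width}
|w(\wt U)/p-(v-u+1)|\le\nu.
\end{equation}

Now let $(U,V)$ be balanced and put $W=\max\{w(U),w(V)\}$. The keys of $U$ and those of $V$ give at most $2\lambda^4$ possible values of $v-u+1$. Since $\rho-5\nu>4\lambda^4\nu$, we can fix $\theta\in[W-\rho,W-5\nu]$ at distance more than $\nu$ from all these values. A trace \emph{passes the filter} if it is nonconstant and its width exceeds $p\theta$. This depends only on its shape.

Let $A(U)$ be the event that a left key and a right key of $U$ survive and $v-u+1>\theta$. Define $A(V)$ in the same way. The event $A(U)$ depends only on the keys. It holds whenever the end positions survive, so its probability is at least $p^2$. By \eqref{eq:width} and the choice of $\theta$, almost always $\wt U$ passes the filter if and only if $A(U)$ holds. Finally, on $A(U)$,
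\begin{equation}\label{eq:deficit}
(u-1-\alpha(U))+(\omega(U)-v)\le\rho.
\end{equation}
We measure the statistical distance within a balanced pair by
\[
g=H\big(\text{shape of $\wt U$ given $A(U)$},\ \text{shape of $\wt V$ given $A(V)$}\big).
\]

\subsection{Identifying clusters}

Call a pair, of words or of padded strings, \emph{dense} if $r>\sqrt\sigma/K^{11}$, and \emph{sparse} if $1\le r\le\sqrt\sigma/K^{11}$. We decompose sparse pairs in two settings. In each, an observer knows $U$ and $V$ and receives an observation from one of them. All of the observer's rules are the same for the two sources.

\begin{description}
\item[Setting I.] $U$ and $V$ are words of total length $\sigma\le N$. Write both starting at position $1$, and pad them with ones. The \emph{breakpoints} are the changes of the two words, together with $0$, $|U|$, and $|V|$. The observation is the trace of the word, which determines the padded trace. Put $\wh S(x)=px$.
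\item[Setting II.] $(U,V)$ is a balanced padded pair of size $\sigma$, translated so that $\alpha(U)=\alpha(V)=0$. Sparsity forces $\sigma=W$. The breakpoints are the changes. The observation is the shape of the trace, given $A(U)$ or $A(V)$ respectively. Let $\wh S(x)$ be the first change of the trace plus $px$.
\end{description}

In both settings the breakpoints lie in $[0,\sigma]$. By \eqref{eq:typ}, \eqref{eq:ends}, and \eqref{eq:deficit}, almost always
\begin{equation}\label{eq:locate}
|\wh S(x)-S(x)|\le2p\rho\quad\text{for all }x\in[-\sigma,2\sigma].
\end{equation}

Split the breakpoints into \emph{clusters} at all gaps longer than $100\rho$. For $i=1,\dots,m$, let $a_i\le b_i$ be the extreme points of the $i$th cluster, and define its \emph{window} $I_i=(a_i-40\rho,b_i+40\rho]$. The windows are disjoint. The $i$th \emph{child} $(U_i,V_i)$ is obtained by restricting $U$ and $V$ to $I_i$ and extending each by its first and last values. We write $\sigma_i,\rho_i,r_i,g_i$ for the parameters of this child. There are at most $4r$ breakpoints, so
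\begin{equation}\label{eq:shrink}
\sum_i\sigma_i\le\sum_i|I_i|\le400\rho r\le\sigma/K^{10},\qquad\text{and hence}\qquad\rho_i\le\nu/2.
\end{equation}

\emph{The observer almost always recovers the traces of all children}, under the same mask and in their correct positions relative to the whole trace. Indeed, by \eqref{eq:locate}, the trace bits with indices $\lfloor\wh S(a_i-20\rho)\rfloor$ and $\lfloor\wh S(b_i+20\rho)\rfloor$ come from the constant stretches $(a_i-40\rho,a_i]$ and $(b_i,b_i+40\rho]$. The observer reads the trace between these indices and extends it by its first and last values.

Alignments of the children can be combined as follows.

\begin{lemma}\label{lem:glue}
Suppose that the tails of $U_i$ and $V_i$ agree for every $i$. Let $s_1,\dots,s_m$ be integers with $|s_i|\le11\rho$, and let $s_0=s_{m+1}=s$ be any integer. Then, as padded strings,
\[
\de(U,\tau_sV)\le\sum_{i=1}^m\de(U_i,\tau_{s_i}V_i)+\sum_{i=0}^m|s_{i+1}-s_i|.
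\]
\end{lemma}

\begin{proof}
Let $V^*$ equal $\tau_{s_i}V_i$ on each $I_i$ and equal $V$ elsewhere. It agrees with $U$ outside the windows, so the first sum bounds $\de(U,V^*)$. On a large interval, both $V^*$ and $\tau_sV$ consist of the blocks $V(a_i,b_i]$ and the $m+1$ constant stretches around them. The lengths of corresponding stretches differ by $|s_{i+1}-s_i|$, so the second sum bounds $\de(V^*,\tau_sV)$.
\end{proof}

\subsection{Markers and alarms}

A child is \emph{near} if $U_i$ and $V_i$ are nonconstant and $|\alpha(U_i)-\alpha(V_i)|\le10\rho$. The \emph{principal child} of a balanced sparse pair is its leftmost child of minimum size, in Setting~II. The \emph{chain} of a padded pair starts at that pair. It moves to the principal child as long as the current pair is balanced and sparse and its principal child is near. The pair is \emph{good} if its chain ends at a balanced dense pair. In particular, good pairs are balanced.

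\begin{lemma}\label{lem:depth}
Every chain has at most $D-1$ terms.
\end{lemma}

\begin{proof}
Take three consecutive terms, of sizes $\sigma,\sigma',\sigma''$, and let $\rho$ belong to the first. The second term is a near child. So after its first changes are aligned, its consecutive breakpoints are at most $120\rho$ apart. If it has $m$ children, \eqref{eq:shrink} gives $\sigma'\le\sigma'/K^{10}+120m\rho$, whence $m\ge\sigma'/(240\rho)$. By minimality,
\[
\sigma''\le\frac{\sigma'}{K^{10}m}\le\frac{240\rho}{K^{10}}\le\sqrt\sigma.
\]
All sizes lie in $[e,e^\lambda]$, so there are at most $2\log_2\lambda+2\le D-1$ terms.
\end{proof}

An \emph{alarm} is a test with two properties. For one of the two strings, it almost always sounds if a specified set of at most $2D$ \emph{witness} positions survives. For the other string, it sounds with negligible probability.

\begin{lemma}\label{lem:marker}
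\begin{enumerate}
\item[(a)] Let $(U,V)$ be good. There are changes $x$ of $U$ and $x'$ of $V$, and a rule that takes a shape and either abstains or marks one of its changes, such that the following holds for $(U,x)$ and likewise for $(V,x')$.

There is an event $F(U)\subseteq A(U)$ of probability at least $\kappa$ that depends on at most $2D\lambda^2$ positions of $J(U)$. On $F(U)$ there is an index $y$ such that $y-S(x)$ is determined by the mask on $J(U)$ and $|y-S(x)|\le K^{12}r$. Almost always, the rule marks $y$ if $F(U)$ holds and abstains otherwise.

The \emph{shift} $s=x-x'$ satisfies $|s-(\alpha(U)-\alpha(V))|\le20\rho$.
\item[(b)] In either setting, every child that has a change and is not both good and near has an alarm, computed from the observation, whose witnesses lie in its window.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a shape, the observer can follow the chain: apply the filter, stop if the trace fails, and otherwise recover the trace of the principal child and continue. Almost always, every recovery made in this way is correct and every filter agrees with its event $A$. The translations in Setting~II serve only to define the clusters, so we keep all terms of the chain in the original coordinates of $U$ and $V$.

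(a) Let $(U^*,V^*)$ be the last term, and put $x=\alpha(U^*)$ and $x'=\alpha(V^*)$. If all filters are passed, including that of the last term, the rule marks the first change of the last trace. Let $F(U)$ be the intersection of the events $A$ along the chain, and let $y$ be the first change of the trace of $U^*$. The event $F(U)$ depends only on the keys of the terms, and it holds if all their end positions survive. Lemma~\ref{lem:depth} gives the claims about $F(U)$.

By \eqref{eq:ends} and \eqref{eq:deficit}, $y-S(x)$ counts the survivors between $x$ and the first surviving left key of $U^*$, and is at most the parameter $\rho^*$ of the last term. That term is dense, so $\rho^*\le2\lambda^6K^{11}r\le K^{12}r$. For the shift, each step of the chain alters the difference of the first changes by at most ten times the current value of $\rho$. By \eqref{eq:shrink}, these values at least halve at each step.

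(b) We first give two basic tests, each with at most two witnesses.

\emph{An unbalanced pair with a change.} If the tails differ, the test reads them. Otherwise we may assume that $U$ is nonconstant, and that $V$ is constant or $w(V)<w(U)-3\nu$. The test sounds if the trace is nonconstant and has width at least $p(w(U)-\nu)$. By \eqref{eq:ends} and \eqref{eq:width}, this is an alarm whose witnesses are the end positions of $U$.

\emph{A balanced child that is not near.} The test sounds if the child's trace passes the child's filter and its first change is within $3p\rho$ of $\wh S(\alpha(U_i))$. Under $U$, by \eqref{eq:locate}, it almost always sounds if the end positions of $U_i$ survive. Under $V$, by \eqref{eq:deficit} and \eqref{eq:locate}, a passing trace almost always has its first change within $3p\rho$ of $\wh S(\alpha(V_i))$. The two target points are more than $10p\rho$ apart, so the test is an alarm.

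The second test handles a child that is good but not near. If the child is not good, its chain ends either at an unbalanced pair or at a balanced sparse pair whose principal child is not near. In both cases, follow the chain and apply the appropriate basic test to that pair or principal child, staying silent if a filter fails on the way. The witnesses are those of the basic test, together with the end positions, in the same string, of the terms whose filters are used. There are at most $2D$ of them. Each is adjacent to a change of the child, so it lies in the window.
\end{proof}

\subsection{Comparing neighboring clusters}

For a good and near child, let $s_i=x_i-x_i'$ be its shift, in the coordinates of the parent. Then $|s_i|\le10\rho+20\rho_i\le11\rho$.

In Setting~II, conditioning on $A(U)$ couples the first and last windows, and we restore independence by conditioning further. Note that $m\ge2$ by \eqref{eq:shrink}. If the first and last children are balanced, then
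\begin{equation}\label{eq:inclusion}
A(U_1)\cap A(U_m)\subseteq A(U),
\end{equation}
and likewise for $V$. Indeed, the left keys of $U_1$ and the right keys of $U_m$ are keys of $U$. On the left-hand event, \eqref{eq:deficit} and \eqref{eq:shrink} give $v-u+1\ge w(U)-\rho_1-\rho_m\ge W-4\nu>\theta$.

Let \emph{Setting II$'$} be Setting~II with the masks conditioned on $A(U_1)\cap A(U_m)$ and $A(V_1)\cap A(V_m)$ respectively. These events have probability at least $p^4$, so negligible events stay negligible. In Settings~I and~II$'$, the restrictions of the mask to the windows and to the gaps between them are independent.

\begin{lemma}\label{lem:links}
In Setting~I or~II$\,'$, suppose that the two distributions $P,Q$ of the observation have $h(P,Q)\le20\lambda$, and put $t=h(P,Q)+N^{-2}$. Then the tails of $U_i$ and $V_i$ agree for every $i$, and
\[
\sum_ig_i\le t/p^2,\qquad\sum_i|s_{i+1}-s_i|\le K^{13}r+K\sqrt{\sigma t}.
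\]
The first sum is over the balanced children. The second is over those $i$ for which children $i$ and $i+1$ are both good and near.
\end{lemma}

\begin{proof}
Suppose that a random variable is defined under each source, and that the observer almost always computes it correctly. By Lemma~\ref{lem:facts}(a,b), its two distributions have $h\le t$, because negligible quantities are much smaller than $e^{-20\lambda}N^{-2}$. We use this observation three times. First, the observer can read the tails of each child, so they agree.

Second, for each balanced child, record the shape of its trace if its event $A$ holds, and record a blank otherwise. The records are independent. By Lemma~\ref{lem:facts}(d), the $i$th has $H\ge p^2g_i$. Since $h$ is additive and $h\ge H$, the first inequality follows.

Third, for each $i$ in the second sum, let $Z_i=y_{i+1}-y_i$ if the events $F$ of both children hold, and let $Z_i$ be blank otherwise. It is nonblank with probability at least $\kappa^2$. Let $H_i$ be the value of $H$ between its two distributions, each conditioned on being nonblank. The variable $Z_i$ depends only on the mask from $I_i$ through $I_{i+1}$, so the $Z_i$ with $i$ of a fixed parity are independent. As before, we obtain
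\begin{equation}\label{eq:Hsum}
\sum_iH_i\le2t/\kappa^2.
\end{equation}

Put $\ell_i=x_{i+1}-x_i$ and $\ell_i'=x'_{i+1}-x'_i$, so that $\Delta_i:=s_{i+1}-s_i=\ell_i-\ell'_i$. Let $\eta_i=2K^{12}(r_i+r_{i+1})$. Conditioning $Z_i$ to be nonblank affects at most $4D\lambda^2$ positions of $(x_i,x_{i+1}]$, and the others still survive independently with probability $p$. Hence, under $U$ and this conditioning, Lemma~\ref{lem:marker}(a) gives
\[
|\E Z_i-p\ell_i|\le\eta_i,\qquad\sqrt{\E(Z_i-p\ell_i)^2}\le\sqrt{\ell_i}+\eta_i.
\]
The same holds under $V$ with $\ell'_i$. Lemma~\ref{lem:facts}(e), applied to $Z_i-p\ell_i$, yields
\[
p|\Delta_i|-2\eta_i\le\sqrt{2H_i}\,\Big(\sqrt{\ell_i}+\sqrt{\ell'_i}+2\eta_i+|\Delta_i|\Big).
\]
If $\sqrt{2H_i}\le p/2$, the last term can be absorbed into the left side. Otherwise $|\Delta_i|\le22\rho\le C\rho H_i$. In both cases,
\[
|\Delta_i|\le C\Big(\eta_i+\sqrt{H_i(\ell_i+\ell'_i)}+\rho H_i\Big).
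\]
We have $\sum_i(\ell_i+\ell'_i)\le2\sigma$ and $\sum_ir_i\le r+4\le5r$. By Cauchy--Schwarz and \eqref{eq:Hsum},
\[
\sum_i|\Delta_i|\le C\big(K^{12}r+\kappa^{-1}\sqrt{\sigma t}+\kappa^{-2}\lambda^6\sqrt\sigma\,t\big).
\]
The claim follows since $t\le\sqrt{21\lambda t}$ and $K=\lambda^{10}/\kappa^2$.
\end{proof}

\subsection{The induction on scales}

\begin{prop}\label{prop:ind}
\begin{enumerate}
\item[(A)] Every pair of words of total length $1\le\sigma\le N$ satisfies
\[
\de(U,V)\le K^{15}r\ln\sigma+K^2\sqrt\sigma\,(\lambda+h).
\]
\item[(B)] Every good pair of size $\sigma\le N/2$, with $g\le1/2$ and shift $s$, satisfies
\[
\de(U,\tau_sV)\le K^{15}r\ln(8\sigma)+K^4\sqrt{\sigma g}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
We prove both statements together. Statement (A) at $\sigma$ uses (A) at smaller lengths and (B) at sizes at most $\sigma/K^{10}$. Statement (B) at $\sigma$ uses (B) at smaller sizes and (A) at lengths at most $2\sigma$. The induction is therefore well founded.

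\medskip\noindent\textbf{Proof of (B).} Translate so that $\alpha(U)=\alpha(V)=0$. Then $|s|\le20\rho$.

\emph{Case 1: the pair is dense, or $g\ge K^{-2}$.} On $A(U)$, the word between the first and last changes of $\wt U$ is the trace of the word $U[u,v]$, which is empty if $v<u$. Given $A(U)$, its distribution is thus pointwise at most $p^{-2}\sum\mu_{U[u,v]}$. The sum is over the at most $\lambda^4$ pairs of keys that satisfy \eqref{eq:deficit}. The same holds for $V$, so
\[
\frac12\le1-g\le p^{-2}\sum_{u,v}\sum_{u',v'}e^{-h(U[u,v],\,V[u',v'])}.
\]
Some pair of words in this sum has $h\le\ln(2\lambda^8/p^2)\le\lambda$. It has total length at most $2\sigma$ and at most $r$ changes. It arises from $U(0,W]$ and $V(0,W]$ by at most $2\rho+3\nu$ deletions. Also, $\de(V,\tau_sV)\le2|s|\le40\rho$. By (A), or trivially if both words are empty,
\[
\de(U,\tau_sV)\le K^{15}r\ln(2\sigma)+2\lambda K^2\sqrt{2\sigma}+43\rho\le K^{15}r\ln(2\sigma)+K^3\sqrt\sigma.
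\]
The last term is at most $K^{14}r$ if the pair is dense, and at most $K^4\sqrt{\sigma g}$ if $g\ge K^{-2}$. Either bound gives (B).

\emph{Case 2: the pair is sparse and $g<K^{-2}$.} Every child is good and near. Otherwise Lemma~\ref{lem:marker}(b) supplies an alarm in Setting~II. Under one source it sounds with probability at least $p^2\kappa$ minus a negligible amount, since it is enough that the witnesses and the two end positions survive. Under the other source it sounds with negligible probability. Lemma~\ref{lem:facts}(c) would then give $g\ge p^2\kappa/3>K^{-2}$.

Consider the set of shapes for which the recovered traces of the first and last children pass their filters. By \eqref{eq:inclusion}, it has probability at least $p^4/2$ under both sources. Conditioning on it produces Setting~II$'$, up to a negligible error in total variation. By Lemma~\ref{lem:facts}(b,d), Lemma~\ref{lem:links} applies with $t\le Cg+2N^{-2}$. In particular every $g_i\le1/2$, so (B) holds for every child. By \eqref{eq:shrink} and Cauchy--Schwarz,
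\begin{equation}\label{eq:children}
\sum_iK^4\sqrt{\sigma_ig_i}\le K^4\sqrt{\frac\sigma{K^{10}}\cdot\frac t{p^2}}\le\sqrt{\sigma t}.
\end{equation}
The shift $s$ equals that of the principal child, so $|s_1-s|+|s-s_m|\le\sum_{i=1}^{m-1}|s_{i+1}-s_i|$. Lemmas~\ref{lem:glue} and~\ref{lem:links} now give
\[
\de(U,\tau_sV)\le K^{15}r(\ln(8\sigma)-1)+2K^{13}r+3K\sqrt{\sigma t}.
\]
Since $3K\sqrt{\sigma t}\le K^4\sqrt{\sigma g}+1$, this proves (B).

\medskip\noindent\textbf{Proof of (A).} If $\sigma\le K^4$, then $\de(U,V)\le\sigma\le K^2\sqrt\sigma$. Assume that $\sigma>K^4$.

\emph{Case 1: the pair is dense, or $h\ge20\lambda$.} Cut the pair by Lemma~\ref{lem:cut}(b), and apply (A) to both parts. By \eqref{eq:halve}, the resulting bound exceeds the desired one by at most
\[
-K^{15}r\ln(5/4)+K^2\sqrt\sigma\,(2\lambda-h/10).
\]
This is nonpositive if $h\ge20\lambda$, and also if $\sqrt\sigma<K^{11}r$.

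\emph{Case 2: the pair is not dense and $h<20\lambda$.} Consider any two words of total length at most $\sigma$ whose value of $h$ is at most $22\lambda$. By Hoeffding's inequality and Lemma~\ref{lem:facts}(c), their numbers of zeros differ by at most $2\nu$, and so do their numbers of ones. In particular,
\begin{equation}\label{eq:lengths}
\text{their lengths differ by at most }4\nu.
\end{equation}
If $r=0$, these counts give $\de(U,V)\le4\nu$, which suffices. Otherwise we are in Setting~I, and Lemma~\ref{lem:links} applies with $t\le21\lambda$.

Call a child \emph{regular} if it is good and near, $g_i\le1/2$, and its cluster contains none of $0,|U|,|V|$. We claim that at most $\sqrt K$ children are irregular. At most three clusters contain one of these three points, and at most $2t/p^2$ balanced children have $g_i>1/2$. Each of the remaining irregular children has an alarm; let there be $M$ of them. At least $M/2$ alarms have their witnesses in the same string, and their witness sets are disjoint. Apply Lemma~\ref{lem:facts}(c) to the event that one of these alarms sounds. It shows that $e^{-20\lambda}$ is at most $(1-\kappa)^{M/4}$ plus a negligible amount. So $M\le C\lambda/\kappa$, and the claim follows since $\sqrt K=\lambda^5/\kappa$.

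Let $\bar r_i$ count the changes of the unpadded words in cluster $i$. Then $\sum_i\bar r_i=r$, and $\bar r_i=r_i$ for regular children. For a regular child, (B) and \eqref{eq:shrink} give
\[
\de(U_i,\tau_{s_i}V_i)\le K^{15}\bar r_i(\ln\sigma-1)+K^4\sqrt{\sigma_ig_i}.
\]

For an irregular child, write the word $U$ as $U^-U'U^+$, where $U'$ is its part in $I_i$. Two applications of Lemma~\ref{lem:cut}(a) give $V=V^-V'V^+$ such that each of the three pairs has $h\le22\lambda$. By \eqref{eq:lengths}, the endpoints of $V'$ are within $12\nu$ of those of $I_i\cap[1,|V|]$. Hence $(U',V')$ has at most $\bar r_i$ changes and total length at most $3|I_i|$, and $\de(U_i,V_i)\le\de(U',V')+28\nu$. By (A) and \eqref{eq:shrink},
\[
\de(U_i,V_i)\le K^{15}\bar r_i(\ln\sigma-1)+23\lambda K^2\sqrt{3\sigma/K^{10}}+28\nu\le K^{15}\bar r_i(\ln\sigma-1)+\rho.
\]

Apply Lemma~\ref{lem:glue} with $s=0$, using the shifts $s_i$ for regular children and $0$ for irregular ones. The first and last children are irregular, so the two end terms vanish. Each irregular child accounts for at most $22\rho$ in the sum of shift differences, and Lemma~\ref{lem:links} bounds the rest of that sum. Removing the padding costs at most $4\nu$. Using \eqref{eq:children} for the regular children, we obtain
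\begin{align*}
\de(U,V)&\le K^{15}r(\ln\sigma-1)+K^{13}r+(K+1)\sqrt{21\lambda\sigma}+23\rho\sqrt K+4\nu\\
&\le K^{15}r\ln\sigma+K^2\sqrt\sigma.\qedhere
\end{align*}
\end{proof}

\subsection{Removing the dependence on the length}

\septhm*

\begin{proof}
Write $h=h(X,Y)$. We first show that, for every $N\ge N_0$,
\begin{equation}\label{eq:allN}
\de(X,Y)\le CK^{16}\big(k+n/\sqrt N+\sqrt N\,h\big).
\end{equation}
If $6n>N$, cut the pair by Lemma~\ref{lem:cut}(c) and sum Proposition~\ref{prop:ind}(A) over the pieces. This gives the bound $2K^{15}k\lambda+K^2\sqrt N(h+C\lambda n/N)$, which implies \eqref{eq:allN}. If $6n\le N$ and $h\ge p^2/4$, then $\lambda+h\le C\lambda h$, and (A) gives \eqref{eq:allN} directly.

Suppose that $6n\le N$ and $h<p^2/4$. Pad the words $0^nX0^n$ and $0^nY0^n$ with ones. The resulting pair is balanced, has size $\max\{3n,\lambda^2\}\le N/2$, and has at most $8k$ changes. Its edit distance is $\de(X,Y)$. The shape of its trace can be simulated from a trace of $X$ or $Y$. So Lemma~\ref{lem:facts}(a,b,d) gives $g\le1.5h/p^2+N^{-2}\le1/2$.

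This pair is good with shift $0$. That is immediate if it is dense. If it is sparse, then $100\rho<n$ by \eqref{eq:shrink}, so the first cluster consists of the common first change alone. The first child then has the least possible size $\lambda^2$, so it is principal. It is also near, balanced, and dense. Proposition~\ref{prop:ind}(B) now gives $\de(X,Y)\le CK^{16}(k+\sqrt{nh})$. This implies \eqref{eq:allN}, because $\sqrt{nh}\le n/\sqrt N+\sqrt Nh$.

Finally, choose
\[
N=\max\big\{N_0,\ \lceil\min\{n/h,\ n^2/k^2\}\rceil\big\},
\]
where $n/0=\infty$. Then $K\le C\ln^C(en/k)$ and $n/\sqrt N\le k+\sqrt{nh}$. The empty trace shows that $h\le n\ln(1/q)$. Hence $\sqrt Nh\le Ch+\sqrt{nh}\le C\sqrt{nh}$, and the theorem follows from \eqref{eq:allN}.
\end{proof}

\section{A lower bound for strings with long runs}

Like the lower bound of~\cite{DRRS}, ours concatenates independently chosen blocks. Here the two kinds of block are far apart in edit distance and contain only long runs.

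\lowerthm*

\begin{proof}
Let $m=\lfloor n/(4L)\rfloor\ge6$ and $\Delta=\lceil100\eps n/m\rceil$. Then $\Delta\le801\eps L\le L$ if $c$ is small. For $z\in\{0,1\}^m$, let $X_z$ consist of $m$ blocks followed by a $1$-run that brings the length to $n$. The $i$th block is $1^{L+\Delta}0^L$ if $z_i=1$, and $1^L0^{L+\Delta}$ if $z_i=0$. All runs of $X_z$ have length at least $L$. Call the run of length $L+\Delta$ in each block \emph{long}.

Suppose that $\de(X_z,X_{z'})\le2\eps n\le\Delta m/50$. Remove the common final run and fix an optimal alignment. At most $m/50$ long runs of $X_z$ incur $\Delta$ or more edits. Any other long run, say of ones, is aligned with a substring of $X_{z'}$ that has more than $L$ ones and fewer than $L$ zeros. These ones lie in a single run, which must be long. No run of $X_{z'}$ is used twice, since $L+\Delta\le2L$. Thus $z$ and $z'$ have a common subsequence of length $m-j$, where $j=\lfloor m/50\rfloor$. Given $z$, at most $\binom mj^22^j\le2^{m/3}$ strings $z'$ have this property. Consequently, any output is within distance $\eps n$ of at most $2^{m/3}$ of the strings $X_z$.

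Let $z$ be uniform. By Fano's inequality for list decoding, success with probability $1/2$ requires the mutual information between $z$ and the traces to be at least $(m/3-1)\ln2\ge m/10$.

A trace is determined by the numbers of survivors in the runs, which are independent binomials. For $Z\sim\mathrm{Bin}(L,p)$, Jensen's inequality gives
\[
\mathrm{KL}\big(\mathrm{Bin}(L,p)\,\|\,\mathrm{Bin}(L+\Delta,p)\big)=\sum_{i=1}^\Delta\E\ln\frac{L-Z+i}{q(L+i)}\le\sum_{i=1}^\Delta\ln\frac{qL+i}{q(L+i)}\le\frac{p\Delta^2}{qL}.
\]
Mutual information is at most the average divergence from any fixed reference distribution. Take as the reference the counts obtained when both runs of every block are long. Then $T$ traces carry information at most $Tmp\Delta^2/(qL)$. Hence $T\ge cL/\Delta^2\ge c/(\eps^2L)$.
\end{proof}

\section{Conclusion}

For strings with at most $k$ runs, where $C\le k\le\eps n/\mathrm{polylog}(1/\eps)$ and $\eps\le c$, the trace complexity of $\eps n$-approximate reconstruction is $\max\{1,k/(\eps^2n)\}$ up to a factor polylogarithmic in $1/\eps$. The lower bound uses only runs of comparable lengths. So in this range, short runs and irregular structure cost at most that factor.

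Two questions remain. The first is whether the same number of traces suffices for an algorithm that runs in time $\mathrm{poly}(n,1/\eps)$. The second concerns the logarithmic factor in Theorem~\ref{thm:sep}. Its exponent grows like $\log(1/p)$ because of the nested filters, and we do not know whether any such factor is necessary.

\appendix

\section{Analysis of the warm-up estimator}\label{app:long}

In this appendix we set $\lambda=\lceil2\ln L\rceil$, $\nu=L/100$, and $N_1=c_1L^2/\lambda\le e^\lambda$. The hypothesis on $L$ lets us assume that $\lambda/L$ is an arbitrarily small constant multiple of $\eps$.

Choose the constant $c_1$ small. By Hoeffding's inequality, a trace of a word of length at most $N_1$ then has the following property with probability at least $1-e^{-50\lambda}$: for every $j$, its $j$th bit comes from a position within $\nu$ of $j/p$.

\begin{lemma}\label{lem:local}
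Let $U,V$ be substrings of members of $\mathcal C_L$, of total length $1\le\sigma\le N_1$. If $h\le20\lambda$, then
\begin{equation}\label{eq:local}
\de(U,V)\le C\lambda(r+1)+C\sqrt{\sigma h}.
\end{equation}
For every value of $h$,
\begin{equation}\label{eq:linear}
\de(U,V)\le C\lambda r+C\sqrt{\sigma/\lambda}\,(\lambda+h).
\end{equation}
\end{lemma}

\begin{proof}
Let $h\le20\lambda$. Write both words starting at position $1$. Take all positions at which either word has a zero, and split them into clusters at gaps longer than $10\nu$. There are at most $r+2$ clusters.

Each cluster contains at most one $0$-run of each word. Otherwise a cluster spans an interior $1$-run of, say, $U$, which has length at least $100\nu$. The zeros of $V$ cross this run in steps of at most $10\nu$. Interior $1$-runs of $V$ are longer than that, so $V$ vanishes within distance $30\nu$ of the midpoint $x$ of the run. The trace bit with index $\lfloor px\rfloor$ then identifies the source, and Lemma~\ref{lem:facts}(c) gives $e^{-h}\le2e^{-25\lambda}$. This is a contradiction.

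Choose a constant $M$ with $q^M\le e^{-51}$. Call a cluster \emph{large} if each word has at least $M\lambda$ zeros in it. Divide the bits of each word into classes: the zeros of each cluster, and the ones in each stretch delimited by the large clusters and the ends of the word. Let $\Gamma$ be the sum of the absolute differences between the sizes of corresponding classes. Deleting the zeros outside large clusters and then adjusting the run lengths shows that
\[
\de(U,V)\le\Gamma+2M\lambda(r+2).
\]

Except with probability $2e^{-50\lambda}$, the position of each surviving zero identifies its cluster, and every large cluster has a survivor. The trace then reveals the number of survivors in each class. Let $f$ be the sum of these numbers, each multiplied by the sign of the corresponding size difference. Then $\E_Uf-\E_Vf=p\Gamma$. By Cauchy--Schwarz and Hoeffding's lemma, for any $\beta\ge0$ the two distributions of $f$ satisfy
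\[
B\le\sqrt{\E_Ue^{-\beta f}\;\E_Ve^{\beta f}}\le\exp(-\beta p\Gamma/2+\beta^2\sigma/16).
\]
Take $\beta=4p\Gamma/\sigma$. Lemma~\ref{lem:facts}(a,b) gives $e^{-h}\le e^{-p^2\Gamma^2/\sigma}+5e^{-25\lambda}$. Thus $p^2\Gamma^2/\sigma\le h+e^{-\lambda}$, so $p\Gamma\le\sqrt{\sigma h}+1$. This proves \eqref{eq:local}.

For $h\le20\lambda$, inequality \eqref{eq:linear} follows from \eqref{eq:local} and the trivial bound $\de\le\sigma$, because $\min\{\sigma,\lambda\}\le\sqrt{\sigma\lambda}$ and $\sqrt{\lambda h}\le\lambda+h$. It is also trivial for $\sigma<10$. In the remaining case it follows, with the same constant, by induction on $\sigma$ from Lemma~\ref{lem:cut}(b), since the last term of \eqref{eq:halve} is then negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $X,Y\in\mathcal C_L$ satisfy $\de(X,Y)>\eps n$. They have $r\le4n/L$ changes. We claim that $h=h(X,Y)\ge c\eps^2n$. Let $N=\lceil C_2\lambda/\eps^2\rceil$ for a large constant $C_2$. By the hypothesis on $L$, we may assume that $N\le N_1$.

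If $2n\ge N$, then Lemma~\ref{lem:cut}(c) and \eqref{eq:linear} give
\[
\eps n<C\lambda n/L+Cn\sqrt{\lambda/N}+C\sqrt{N/\lambda}\;h.
\]
The first two terms sum to at most $\eps n/2$, and the claim follows. If $2n<N$, then either $h>20\lambda\ge c\eps^2n$, or \eqref{eq:local} gives $\eps n<C\lambda n/L+C\sqrt{nh}$. The claim holds in both cases.

Each such $Y$ has likelihood at least that of $X$ with probability at most $e^{-Th}\le e^{-cT\eps^2n}$. Members of $\mathcal C_L$ have at most $3n/L$ runs, so $\ln|\mathcal C_L|\le C(n/L)\ln L$. Also $\ln n\le(n/L)\ln L$. A union bound shows that $T\ge C\ln(L)/(\eps^2L)$ traces give failure probability at most $1/n$.
\end{proof}

\section{Standard inequalities}\label{app:facts}

We use Hoeffding's bounds in the following form. Let $f$ be a sum of $m$ independent variables, each taking values in an interval of length $1$. Then $\E e^{\beta(f-\E f)}\le e^{\beta^2m/8}$ for all real $\beta$, and $\mathbf P(|f-\E f|\ge a)\le2e^{-2a^2/m}$ for all $a>0$.

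\begin{proof}[Proof of Lemma~\ref{lem:facts}]
Multiplicativity is immediate, and monotonicity under maps is Cauchy--Schwarz. For (b), $B$ is the inner product of the unit vectors $\sqrt P$ and $\sqrt Q$, and each vector moves by at most $\sqrt{2\delta}$. For (c), apply Cauchy--Schwarz on $E$ and on its complement. For (d), write $B_E$ for the value of $B$ between the conditional distributions. Then
\[
2H\ge\sum_{w\in E}\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2=P(E)+Q(E)-2\sqrt{P(E)Q(E)}\,B_E\ge2\sqrt{P(E)Q(E)}\,(1-B_E).
\]
For (e), factor $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$, and use Cauchy--Schwarz and the triangle inequality.
\end{proof}

\end{document}
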